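# Road Tracking without Large Deviations: A Short Proof of the Yuille–Coughlan Phase Transition

Claude

*Autonomous unpublished manuscript*

## Abstract

Yuille and Coughlan [15] showed that, in a Bayesian model of road tracking, one number $K$ decides whether the expected number of false paths beating the true road tends to zero or to infinity. Their proof uses Sanov's theorem and a constrained minimization over four distributions. We obtain the result, with sharper bounds, from one identity and the Cauchy–Schwarz inequality. The point is that exact ties already occur at the full exponential rate, and the probability of a tie is a sum of squares. Their bound on the tracking error follows without its correction terms. Their theorem also asserts that the road cannot be detected when $K<0$. We show that this assertion is false, and prove the sharp statement that replaces it.

**Index Terms:** (i) Road tracking, (ii) Bhattacharyya distance, (iii) Phase transitions.

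## 1 Introduction

A Bayesian model of a vision task generates its own problem instances, so we can ask how often inference will fail. How many arrangements of clutter look more convincing than the target? How far from the truth is the best estimate? When is the task hopeless?

Yuille and Coughlan [15] studied these questions for the road model of Geman and Jedynak [9]. Their main result is their Theorem 4, which we call YC4. It says that the expected number of completely false paths outscoring the road tends to $0$ when an order parameter $K$ is positive, and to $\infty$ when $K$ is negative. Their Theorem 5, which we call YC5, bounds the expected error of the maximum a posteriori (MAP) path when $K>0$. Related large deviation analyses treat search complexity [4] and mismatched priors [16].

The difficulty in YC4 is the lower bound, since the upper bound is the classical Bhattacharyya bound [11]. The proof in [15] estimates the sizes of type classes, derives Sanov's theorem, extends it to a product of four distributions, and minimizes a divergence with five Lagrange multipliers. The shortest alternative we know is to apply Cramér's theorem [6] to the difference of the two scores. That moves the work into the proof of Cramér's lower bound, which tilts the distribution and then needs a limit theorem, or a variance estimate as in [14], to keep the tilted sum near zero. In its basic form it also misses the polynomial prefactors of [15].

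Our proof uses finite sums only, with no entropy estimate, optimization or concentration step. Its ingredients are old. The weights $\sqrt{pq}$ are the usual Bhattacharyya tilt, which also appears in [15]. The polynomial count of histograms is the first observation of the method of types [5]. The Cauchy–Schwarz step is the standard lower bound on a collision probability, familiar from return probabilities of symmetric random walks. We know of no earlier proof of YC4 along these lines, although an argument this short may be folklore.

One sentence of YC4 cannot be proved, because it is false. This is the claim that $K<0$ makes detection impossible, which [15] infers from the divergence of the expectation. We give counterexamples, and show that tracking with bounded error is impossible exactly when a second parameter $K^*\ge K$ is at most zero. The location of this second threshold is known. It was found for testing whether a path is present by Arias-Castro, Candès, Helgason and Zeitouni [1] and by Berger and Peres [3]. The corresponding transition in estimation was analysed with directed polymer methods by Kim and Lamacraft [12] and by Gerbino *et al.* [10]. We give short direct proofs for the model and error measure of [15].

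Section (2) outlines the argument. Section (3) proves the basic inequality, and section (4) sets up the road model. Section (5) proves the phase transition and the error bound, and then treats detection. Sections (6) and (7) interpret and summarize the results.

## 2 Technical Overview

The reward of a path is a log-likelihood ratio. Consequently the true reward takes a value $r$ with probability $2^{r/2}a_r$, and a false reward takes it with probability $2^{-r/2}a_r$, for the *same* numbers $a_r$. The probability that the false path does at least as well therefore lies between $\sum_r a_r^2$ and $(\sum_r a_r)^2$. There are only polynomially many values $r$, so these two quantities have the same exponential rate. Multiplying by the number of paths gives $K$.

The new proof of the phase transition consists of Theorems 1 and 2. Theorem 3 gives YC5. Theorems 4 and 5 are needed only to correct the claim about detection.

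Logarithms are to base 2, and $\langle\cdot\rangle$ denotes expectation.

## 3 The Probability of a Tie

We begin with a forced choice between two samples. Let $p$ and $q$ be positive probability distributions on an alphabet of $A$ letters. Their Bhattacharyya distance is
$$B(p,q)=-\log\sum_\mu\sqrt{p(\mu)q(\mu)}.$$
For a word $z=(z_1,\dots,z_n)$ put $p(z)=\prod_i p(z_i)$ and $q(z)=\prod_i q(z_i)$. The *reward* of $z$ is $\log\{p(z)/q(z)\}$.

**Theorem 1.** *Let $R$ and $R'$ be the rewards of independent words of length $n\ge0$, drawn from $p$ and $q$ respectively. Then*
$$(n+1)^{-A}\,2^{-2nB(p,q)}\le \Pr\{R'=R\}\le\Pr\{R'\ge R\}\le 2^{-2nB(p,q)}.\tag{1}$$

**Proof.** Let $a_r$ be the sum of $\sqrt{p(z)q(z)}$ over the words with reward $r$. Multiplying out gives
$$\sum_r a_r=\Big(\sum_\mu\sqrt{p(\mu)q(\mu)}\Big)^n=2^{-nB(p,q)}.$$
A word with reward $r$ has $p(z)=2^{r/2}\sqrt{p(z)q(z)}$ and $q(z)=2^{-r/2}\sqrt{p(z)q(z)}$. Hence
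$$\Pr\{R=r,\ R'=r'\}=2^{(r-r')/2}\,a_ra_{r'}.\tag{2}$$
For $r'\ge r$ this is at most $a_ra_{r'}$, and summing gives the upper bound.

The reward depends only on how often each letter occurs, so it takes at most $(n+1)^A$ values. By (2) and Cauchy–Schwarz,
$$\Pr\{R'=R\}=\sum_r a_r^2\ \ge\ (n+1)^{-A}\Big(\sum_r a_r\Big)^2.\qquad∎$$

When the letters are edgelet orientations, this gives the forced choice result for textures in [15, Theorem 2]. Multiplying by the number of distractors gives [15, Theorem 3].

## 4 Mathematical Formulation of the Road Model

We use the model of [15]. Take a tree of depth $N$ in which each internal node has $Q\ge2$ outgoing arcs, labelled by *turns* $\nu\in\{1,\dots,Q\}$. A path is a sequence of turns $x=(x_1,\dots,x_N)$. The true road $X$ has independent turns with distribution $P_{\Delta G}$.

Every arc carries a filter response in $\{1,\dots,J\}$. Given $X$, the responses are independent, with distribution $P_{on}$ on the road and $P_{off}$ elsewhere. We observe the collection $Y$ of all responses. We take the three distributions to be positive so that rewards are finite (for zeros, see the remarks after Theorem 2).

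Let $U$ be the uniform distribution on turns. A path $x$ with responses $y_1,\dots,y_N$ has reward
$$R(x)=\sum_{i=1}^N\log\frac{P_{on}(y_i)}{P_{off}(y_i)}+\sum_{i=1}^N\log\frac{P_{\Delta G}(x_i)}{U(x_i)},\tag{3}$$
and a MAP path is one that maximizes it. The order parameter is
$$K=2B(P_{on},P_{off})+2B(U,P_{\Delta G})-\log Q.$$

We treat a turn and its response as a single letter $(\nu,y)$, so that $A=JQ$, and set
$$p(\nu,y)=P_{\Delta G}(\nu)P_{on}(y),\qquad q(\nu,y)=U(\nu)P_{off}(y).$$
Each path then spells a word, and (3) is the reward of that word in the sense of section (3). The sum defining $B(p,q)$ factorizes, so
$$2^{-K}=Q\,2^{-2B(p,q)}=\Big(\sum_\nu\sqrt{P_{\Delta G}(\nu)}\Big)^2\Big(\sum_y\sqrt{P_{on}(y)P_{off}(y)}\Big)^2.\tag{4}$$

## 5 The Phase Transition: How many false paths win?

A path is *completely false* if it shares no arc with the road, that is, if $x_1\ne X_1$. Let $F_N$ be the number of completely false paths with $R(x)\ge R(X)$. Ties count against the road, as in [15, equation (19)], but we cover the strict convention as well.

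**Theorem 2 (the phase transition of YC4).** *We have $\langle F_1\rangle>0$ and, for every $N\ge1$,*
$$\langle F_1\rangle\,N^{-JQ}\,2^{-(N-1)K}\ \le\ \langle F_N\rangle\ \le\ 2^{-NK}.\tag{5}$$
*Thus $\langle F_N\rangle\to0$ if $K>0$, and $\langle F_N\rangle\to\infty$ if $K<0$. The same holds if $F_N$ counts only paths with $R(x)>R(X)$, unless $p=q$, in which case all paths tie.*

**Proof.** Choose a path $X'$ uniformly, independently of $(X,Y)$. It is counted by $F_N$ with probability $Q^{-N}\langle F_N\rangle$. If two words $z,z'$ have different first turns, their paths share no arc, so $X$ spells $z$ and $X'$ spells $z'$ with probability $p(z)q(z')$. Therefore, for the independent words of Theorem 1 with $n=N$,
$$\langle F_N\rangle=Q^N\Pr\{\text{the first turns differ and }R'\ge R\}.\tag{6}$$
Dropping the condition on first turns and using (1) and (4) gives the upper bound.

The event in (6) occurs whenever the first letters satisfy it on their own and the remaining $N-1$ letters tie in reward. These two requirements are independent, and the first has probability $\langle F_1\rangle/Q$. So (1) gives
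$$\langle F_N\rangle\ge Q^N\cdot\frac{\langle F_1\rangle}{Q}\cdot N^{-JQ}\,2^{-2(N-1)B(p,q)},$$
which is the lower bound. To see that $\langle F_1\rangle>0$, take two letters with different turns and give the road one whose reward is no larger than the other's.

The same argument applies to the strict count, provided that some two letters with different turns have different rewards. If none do, then all letters have the same reward, which forces $p=q$. ∎

We make two remarks. First, [15] replaces the condition on first turns in (6) by a factor $1-Q^{-1}$. Its inequalities (22)–(24) for that version follow at once from (1) and (4), with smaller polynomial factors.

Second, zero probabilities do not affect the transition. Almost surely $R>-\infty$ and $R'<+\infty$, so only finite rewards contribute to the event $R'\ge R$, and (1) and (5) are proved as before. If $K<0$, then (4) shows that two turns have positive prior probability and that some response is possible both on and off the road. So, with ties counted, we still have $\langle F_1\rangle>0$.

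### 5.1 Partly False Paths: How large is the error?

The *error* of a path is the number of its arcs that lie off the road.

**Theorem 3 (YC5).** *If $K>0$ then, for every $N$ and every rule for breaking ties, the MAP path satisfies*
$$\langle \mathrm{Error}\rangle\le\frac{2^{-K}}{(1-2^{-K})^2}.$$

**Proof.** Given the first $N-m$ turns of the road, the subtree below them is a copy of the model with depth $m$. A MAP path with error $m\ge1$ shares those turns with the road. Its last $m$ arcs therefore form a completely false path of the copy, with reward at least that of the rest of the road. Hence
$$\langle \mathrm{Error}\rangle\le\sum_{m=1}^N m\Pr\{F_m\ge1\}.\tag{7}$$
Now use $\Pr\{F_m\ge1\}\le\langle F_m\rangle\le2^{-mK}$ and $\sum_{m\ge1}m\theta^m=\theta/(1-\theta)^2$ for $0\le\theta<1$. ∎

This implies YC5, whose bound is an upper estimate for the larger series $\sum_m m(m+1)^{J^2Q^2}2^{-mK}$. The slack $\epsilon$ and the correction term $\hat\Xi$ of [15] are no longer needed.

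### 5.2 Negative $K$: Is the road really lost?

Give an arc with letter $(\nu,y)$ the *weight* $w(\nu,y)=P_{\Delta G}(\nu)P_{on}(y)/P_{off}(y)$. Let $W(x)$ be the product of the weights along a path, or along an initial segment of one. For full paths $R(x)=\log W(x)+N\log Q$, so weights and rewards rank paths in the same order. We have
$$\sum_{\nu,y}P_{off}(y)\,w(\nu,y)=1.\tag{8}$$
Taking powers of (8) shows that, in a tree of any depth with all responses drawn from $P_{off}$, the total weight of the paths has mean 1.

Put $\lambda(s)=\sum_{\nu,y}p(\nu,y)\,w(\nu,y)^s$. Then $\lambda(0)=1$ and $\lambda'(0)=K^*\ln2$, where
$$K^*=\sum_{\nu,y}p(\nu,y)\log w(\nu,y)=D(P_{on}\|P_{off})-H(P_{\Delta G}).\tag{9}$$
Here $D$ is the Kullback–Leibler divergence and $H$ is the entropy. By (4), $\lambda(-1/2)=2^{-K/2}$, so Jensen's inequality gives $K\le K^*$.

The next proof uses Gallager's device [8] of bounding $\min\{1,t\}$ by $t^s$.

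**Theorem 4.** *Let $0<s\le1$ and $\theta=\lambda(-s)$. Then $\Pr\{F_N\ge1\}\le\theta^N$. If $\theta<1$, the MAP path has expected error at most $\theta/(1-\theta)^2$ for every $N$. Such an $s$ exists whenever $K^*>0$.*

**Proof.** Condition on the road and the responses along it. By (8), the total weight of the completely false paths has conditional mean at most 1. By Markov's inequality, the conditional probability that one of them has weight at least $W(X)$ is at most $\min\{1,1/W(X)\}\le W(X)^{-s}$. Averaging gives $\theta^N$. The error bound follows from (7), and the last claim from $\lambda'(0)>0$. ∎

**Counterexample 1.** Take $Q=3$, $P_{\Delta G}=U$, $P_{on}=(0.9,0.1)$ and $P_{off}=(0.1,0.9)$. Then $2^{-K}=3(0.6)^2=1.08$, so $K<0$ and $\langle F_N\rangle\to\infty$.

A road arc has weight $3$ with probability $0.9$ and weight $1/27$ otherwise, so $\lambda(-1/4)=1.2\cdot3^{-1/4}<0.92$. The road therefore beats *every* completely false path with probability at least $1-0.92^N$, and the expected MAP error is bounded in $N$.

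**Counterexample 2.** Take $P_{\Delta G}=U$, $P_{on}=(1-Q^{-1},Q^{-1})$ and $P_{off}=(Q^{-2},1-Q^{-2})$. Then $K<0$ for every $Q$, because
$$2^{-K/2}=\frac{\sqrt{Q-1}}{Q}+\sqrt{1-Q^{-2}}>Q^{-2}+(1-Q^{-2})=1.$$
But
$$\lambda(-1/3)=Q^{1/3}\sum_yP_{on}(y)^{2/3}P_{off}(y)^{1/3}\le2Q^{-1/3}.$$
So for large $Q$ the MAP path is *exactly* the road with probability as close to 1 as we wish, uniformly in $N$.

The impossibility claim becomes true when $K$ is replaced by $K^*$. The proof combines the power $1+s$ used in Arimoto's converse [2] with conditioning on a distinguished path, as in Lyons [13].

**Theorem 5.** *If $K^*<0$, the expected number of correct arcs in an estimated path is bounded by a constant independent of $N$ and of the estimator. If $K^*\le0$ then, for each fixed $d$, the probability that the error is at most $d$ tends to zero as $N\to\infty$, uniformly over estimators.*

**Proof.** By conditioning on any internal randomness, we may assume that the estimate $\hat X$ is a function of $Y$. Let $\langle\cdot\rangle_0$ denote expectation when all responses are drawn independently from $P_{off}$. The definition of the model gives, for every function $f$,
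$$\langle f(X,Y)\rangle=\sum_x\langle W(x)f(x,Y)\rangle_0.\tag{10}$$

Suppose $K^*<0$, and choose $0<s\le1$ with $\theta=\lambda(s)<1$. Write $x^k$ for the first $k$ turns of $x$. Fix $1\le m\le N$. For a node $v$ at depth $m$, let $Z(v)$ be the total weight of the full paths through $v$. Applying (10), Jensen's inequality and (10) again gives
$$\Pr\{\hat X^m=X^m\}^{1+s}=\langle Z(\hat X^m)\rangle_0^{1+s}\le\sum_v\langle Z(v)^{1+s}\rangle_0=\langle Z(X^m)^s\rangle.$$

Condition on the road and the responses along it. By (8), the paths sharing exactly $k$ arcs with the road have total weight with conditional mean at most $W(X^k)$. Since $t\mapsto t^s$ is increasing, concave and subadditive,
$$\langle Z(X^m)^s\rangle\le\Big\langle\Big(\sum_{k=m}^NW(X^k)\Big)^s\Big\rangle\le\sum_{k=m}^N\theta^k\le\frac{\theta^m}{1-\theta}.$$

So at least $m$ arcs are correct with probability at most $\{\theta^m/(1-\theta)\}^{1/(1+s)}$. Summing over $m$ proves the first claim, and taking $m=N-d$ proves the second for $K^*<0$. The boundary case $K^*=0$ is in the Appendix. ∎

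## 6 Discussion

The two parameters answer different questions. By Theorem 2, $-K$ is the exact growth rate of the *expected number* of false paths that beat the road. By Theorems 4 and 5, the sign of $K^*$ decides whether the road can be tracked with bounded expected error.

When $K<0<K^*$, the expectation is carried by exponentially rare instances in which the road scores badly and very many false paths overtake it together. The bound $\min\{1,t\}$ in Theorem 4 counts each such instance only once. The same effect separates the cutoff rate from the capacity in channel coding [8].

Like the analysis in [15], our arguments rely on independent responses and on the tree structure, in which a path that leaves the road never rejoins it.

## 7 Conclusion

The Yuille–Coughlan phase transition comes down to comparing $\sum_r a_r^2$ with $(\sum_r a_r)^2$. This comparison gives their two-sided estimate and their error bound in sharper form, without large deviation theory. Their further claim of impossibility for $K<0$ fails in general. Tracking with bounded expected error is possible exactly when $D(P_{on}\|P_{off})>H(P_{\Delta G})$.

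## Appendix

We prove Theorem 5 when $K^*=0$. For $1\le m\le N$, let $V_m(x)=W(x)/W(x^{N-m})$ be the weight of the last $m$ arcs of $x$. By (10) and (8),
$$\Pr\{\hat X=X,\ V_m(X)\le N^{-2}\}\le N^{-2}\langle W(\hat X^{N-m})\rangle_0\le N^{-2}.$$
Writing $S_m=\log V_m(X)$ and summing over $m$, we obtain
$$\Pr\{\hat X=X\}\le\frac1N+\Pr\Big\{\min_{1\le m\le N}S_m>-2\log N\Big\}.\tag{11}$$

The $S_m$ are partial sums of bounded i.i.d. variables with mean $K^*=0$. The variance $\sigma^2$ of a step is positive, since otherwise $w\equiv1$ and (8) would give $Q=1$.

The Erdős–Kac theorem [7] states that, for such sums and every $a>0$,
$$\Pr\Big\{\min_{1\le m\le N}S_m>-a\sigma\sqrt N\Big\}\to\sqrt{2/\pi}\int_0^a e^{-u^2/2}\,du.$$
For each $a>0$ we eventually have $2\log N<a\sigma\sqrt N$. Letting $a\to0$ shows that the right side of (11), which does not depend on the estimator, tends to zero.

Finally, take any estimator and redraw its last $d$ turns uniformly at random. The result equals $X$ with probability at least $Q^{-d}\Pr\{\mathrm{Error}\le d\}$. Hence $\Pr\{\mathrm{Error}\le d\}$ also tends to zero, uniformly over estimators. ∎
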